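# More Factors than Features: Tight Task Bounds for Identifiability in Multi-Task Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-task linear causal model (MTLCM) of Chen et al. (2024) labels each of $d$ latent factors as causal or spurious in each task. Its identifiability theorem requires $d$ features and at least $d+1$ tasks. We determine how far both numbers can be lowered together. With $n\ge2$ features, the number of tasks needed to identify a generic mixing matrix is
$$\max\Big\{\log_2 d,\ \frac{2d}{n+1}\Big\}+O(1).$$
Our lower bound and our explicit construction differ by at most three tasks for all $n$ and $d$. The construction also identifies the unknown causal and spurious labels. In particular, two features can identify any number of factors, whereas covariances with unrestricted latent variances cannot generically identify more than $\binom n2+1$. We also give a rank test that determines, to within one, how many features a given collection of tasks needs, and we show that random tasks come close to the lower bound.

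## 1 Introduction

Chen et al. (2024) learn identifiable representations in two stages. A multi-task regression network first produces features $h$ that are linear in the latent factors $z$. The MTLCM then recovers the remaining matrix $A$ from the way factors switch between causal and spurious roles across tasks. Their Theorem 3.8 assumes that $A$ is invertible, and that a $2d\times2d$ matrix of natural parameters is invertible. The last $d$ rows of the latter depend only on the task, so at least $d+1$ tasks are needed.

Both requirements fail when factors are numerous. The heads of $T$ regression tasks constrain at most $T$ features, and the width of the network is usually chosen without knowing $d$. The second stage may therefore receive $n<d$ features. We ask how many tasks it then needs.

The answer rests on a property of the MTLCM that the original proof does not use: a factor has one of only two variances in each task. A new task thus supplies $\binom{n+1}2$ covariance equations without adding a continuous unknown to them. It does add $d$ binary unknowns, so the true labelling must be distinguished from up to $2^{Td}$ alternatives. We show that this can be done with only a constant number of extra tasks.

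### 1.1 Contributions

1. We determine the number of tasks needed to identify $d$ factors from $n$ features, to within three (Theorems 3.2 and 3.3).
2. We show that binary indicators remove the quadratic limit on the number of factors that covariances can identify (Proposition 3.5).
3. We show that local identifiability with *known* indicators implies global identifiability with *unknown* indicators after adding one feature (Theorem 3.6).
4. We give guarantees for random tasks, including for the full causal graph that the factorized MTLCM prior approximates (Theorem 3.7).

### 1.2 Organization of the Paper

Section 2 discusses earlier work. Section 3 states the model and the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Conditional Prior Models

Changes of variance identify square linear mixtures (Pham and Cardoso, 2001), and conditional priors extend this principle to nonlinear mixtures (Khemakhem et al., 2020). Logarithmically many environments suffice for temporal models with binary interactions (Lippe et al., 2023) and for linear models with multi-node interventions (Lee et al., 2026). These results concern injective mixing. The logarithmic term in our lower bound comes from the same count of binary patterns.

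### 2.2 Overcomplete Models

With free variances, recovering a wide matrix from covariances is a partially symmetric tensor decomposition. Kruskal's (1977) condition covers at most $2n-2$ factors. De Lathauwer and Castaing (2008) reach order $n^2$ factors with at least $d$ covariance matrices. Abo and Brambilla (2009) study the dimensions of the corresponding secant varieties, which concern generic real variances. Wang and Seigal (2024) locate the limit near $\binom n2$ for ICA with one Gaussian source.

Non-Gaussian ICA has no such limit (Eriksson and Koivunen, 2004), but applying it to pooled tasks requires the factors to be independent after pooling. Binary matrices that switch factors on and off across studies appear in the Bayesian model of Grabski et al. (2023). We know of no earlier tight task bound for an overcomplete model with unknown binary indicators.

### 2.3 Geometric Approaches to Identifiability

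Our uniqueness certificate adapts the tangential contact criterion for tensors (Chiantini and Ottaviani, 2012) and related arguments in rigidity theory (Connelly, 2005; Gortler et al., 2019). Our induction on the number of features is in the style of Alexander and Hirschowitz (1995). Theorem 3.6 is analogous to the fact that generic rigidity in one dimension implies global rigidity in the dimension below (Jordán, 2017). The construction uses two classical objects, finite-field spreads and Hamming codes.

## 3 Identifiable Overcomplete Multi-Task Models

### 3.1 Problem Formulation

Task $t$ has causal indicators $c_t\in\{0,1\}^d$ and spurious coefficients $\gamma_t\in\mathbb R^d$. The MTLCM is
$$z\mid y,t\sim\mathcal N\big(y\,\gamma_t\circ(1-c_t),\ \operatorname{diag}(c_t+s(1-c_t))\big),\qquad h\mid z\sim\mathcal N(Az,\sigma_o^2I).$$
As in Chen et al. (2024), the spurious variance $s=\sigma_s^2>0$ and the noise level $\sigma_o$ are fixed constants. We assume $s\ne1$, and allow $A=[a_1,\dots,a_d]$ to be any $n\times d$ matrix.

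We call the indicators of all $T$ tasks the *design*. The *profile* $\lambda_i\in\{1,s\}^T$ of factor $i$ lists its variances across tasks, so that
$$\operatorname{Cov}(h\mid y,t)-\sigma_o^2I=\sum_{i=1}^d\lambda_{it}\,a_ia_i^{\top}.\tag{1}$$

We also consider the *full causal model*, in which the regression weights are not marginalized. There, the causal factors $z_c$ of task $t$ are standard Gaussian, and
$$y=w_t^\top z_c+\mathcal N(0,\sigma_p^2),\qquad z_s=y\gamma_t+\mathcal N(0,sI),$$
with independent noises, $\sigma_p>0$, and $\gamma_t$ restricted to the spurious coordinates.

**Definition 3.1 (Identifying design).** A design is *identifying in dimension $n$* if the following holds for almost every $A\in\mathbb R^{n\times d}$. Every MTLCM with at most $d$ factors, any design, and the same covariances (1) has exactly $d$ factors. After relabelling, it has the same design and the columns $\pm a_i$.

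The competitor cannot be allowed more than $d$ factors, since any column can be split into two parallel copies.

### 3.2 Identifiability Theory

#### 3.2.1 The Number of Tasks

**Theorem 3.2.** Let $n\ge2$ and $m\ge1$. If $d\le\min\{(n+1)m,\ 2^{2m-1}\}$, then an explicit design with $2m+1$ tasks is identifying in dimension $n$. The same design works for every $s\neq1$.

The lower bound holds even if the design is known, the whole distribution is used, and columns are sought only up to scaling.

**Theorem 3.3.** Let $n\ge2$ and
$$T<\max\Big\{\log_2d,\ \frac{2d}{n+1}-1\Big\}.$$
Fix any design with $T$ tasks. For almost every $A$ and all values of the other parameters, there is a model with the same design and the same law of $(h,y)$ in every task, whose mixing matrix is not a permutation and scaling of $A$. This holds for both the MTLCM and the full causal model.

**Corollary 3.4.** Let $n,d\ge2$, and let $m$ be the least positive integer with $d\le\min\{(n+1)m,2^{2m-1}\}$. The least number of tasks $T^*$ in an identifying design satisfies
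$$2m-2\le T^*\le2m+1.$$
The same bounds hold if one only asks to recover $A$ up to permutations and scaling from the full task distributions.

Theorem 3.2 is proved in Appendix B, and the other two statements in Appendix C.

The number of identifiable factors therefore grows without bound at a fixed number of features. This is impossible with free variances, by the dimension count used by Wang and Seigal (2024). Appendix D gives the short argument.

**Proposition 3.5.** Let $n\ge2$ and $d\ge\binom n2+2$. If the $\lambda_{it}$ in (1) may be arbitrary positive numbers, then for almost every $A$, no finite collection of such covariances determines $A$ up to permutations and scaling.

#### 3.2.2 Arbitrary Designs

Call a design *regular in dimension $n$* if the map from $A$ to the covariances (1) has an injective derivative at some $A$. With probability one, a single rank computation at a Gaussian random $A$ decides this property.

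**Theorem 3.6.** Suppose that every factor is causal in some task and spurious in another. Let $n_0$ be the least dimension in which the design is regular, with $n_0=\infty$ if there is none. The design is identifying in every dimension $n>n_0$, and in no dimension $2\le n<n_0$.

The proof is in Appendix E.

#### 3.2.3 Random Designs

**Theorem 3.7.** Let all indicators be independent fair coin flips.

(a) For $n\ge2$, the design is identifying in dimension $n$ with probability at least
$$1-n^2\,2^{2\lceil d/n\rceil-T}.$$

(b) For $n\ge3$ and $d\ge4n$, the conclusion of Definition 3.1 holds within the class of full causal models, for almost every $(A,w_1,\dots,w_T)$, with probability at least
$$1-n^2\,2^{\lceil d/(n-2)\rceil-\lfloor T/2\rfloor}-Te^{-d/8}.$$

The proof is in Appendix F. If $n\to\infty$ and $d/(n\log n)\to\infty$, then $(2+o(1))d/n$ random tasks suffice in both models, matching Theorem 3.3.

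### 3.3 Discussion of Model Assumptions

We identify the minimal number of factors, their directions, and their role in every task. When $n<d$, the value of $z$ is not a function of $h$, and $\gamma_t$ is determined only through $A(\gamma_t\circ(1-c_t))$.

Genericity cannot be replaced by asking only for pairwise non-parallel columns. Applying Theorem 3.3 to columns lying in a plane shows that this would require at least $2d/3-1$ tasks for every $n$.

The results concern population distributions and binary indicators. They do not cover the sigmoid relaxation that Chen et al. (2024) use in training, and they give neither a sample-size bound nor an efficient algorithm.

## 4 Examples

For $n=2$, our construction arranges $3m$ factors in triples. All factors are causal in task $0$. In task $j$, only the first and third factors of triple $j$ are spurious. In task $m+j$, only the second and third are. These $2m+1$ covariance matrices of size $2\times2$ determine all $3m$ generic columns and the design.

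The table evaluates the bounds. For $d=1000$, the theorem of Chen et al. (2024) requires 1000 features and at least 1001 tasks.

| Factors $d$ | Features $n$ | Tasks necessary | Tasks sufficient |
|---|---|---|---|
| 30 | 2 | 19 | 21 |
| 1000 | 10 | 181 | 183 |
| 1000 | 100 | 19 | 21 |
| 1000 | 200 | 10 | 13 |

With free variances and ten features, no finite number of task covariances identifies more than 46 generic columns.

## 5 Conclusion

A binary split into causal and spurious factors makes invertible mixing unnecessary. Once there are enough tasks to give the factors distinct profiles, each task can account for $(n+1)/2$ factors, and no design achieves a better rate. Closing the remaining gap of three tasks, and finding how many more tasks stable and efficient recovery needs, are open problems.

## Appendix A. Auxiliary Lemmas

We use three known facts.

- **Rado–Horn theorem** (Horn, 1955). A finite family of vectors splits into $k$ linearly independent classes if $|J|\le k\operatorname{rk}J$ for every subfamily $J$.
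- **Cube bound** (Odlyzko, 1988). An affine subspace of dimension $k$ contains at most $2^k$ points of a two-valued cube, because some $k$ coordinates determine the others.
- **Semialgebraic choice** (van den Dries, 1998, Chapters 6–7). If the projection of a semialgebraic set has positive measure, then the set contains the graph of a $C^1$ map over a nonempty open subset of that projection.

Identify $a\in V=\mathbb R^n$ with the linear form $a^\top\zeta$ in variables $\zeta_1,\dots,\zeta_n$. Then $aa^\top$ corresponds to $a^2$ in the space of quadratic forms, which has dimension $N=\binom{n+1}2$. For any family of nonzero vectors $\lambda_1,\dots,\lambda_d\in\mathbb R^T$, put
$$\Phi(A)=\sum_i\lambda_i\otimes a_i^2,\qquad D_A(B)=\sum_i\lambda_i\otimes a_ib_i .$$
The derivative of $\Phi$ at $A$ is $2D_A$. The family is *regular in dimension $n$* if some $D_A$ is injective. "Generic" means outside a proper algebraic subset.

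If $D_A$ is injective, then all $a_i$ are nonzero. The $\lambda_i$ are also distinct, since $\lambda_i=\lambda_j$ would give the kernel vector $b_i=a_j$, $b_j=-a_i$. Comparing dimensions gives $n|J|\le N\operatorname{rk}J$, that is,
$$|J|\le\tfrac{n+1}2\operatorname{rk}J\quad\text{for every subfamily }J.\tag{2}$$

**Lemma A.1.** Let $\phi:V\to\mathbb R^k$ be a polynomial map whose image spans $\mathbb R^k$. If a family $(\mu_i)$ satisfies $|J|\le k\operatorname{rk}J$ for all $J$, then the tensors $\mu_i\otimes\phi(a_i)$ are independent for generic $(a_i)$.

*Proof.* Split the family into $k$ independent classes by Rado–Horn. Choose $k$ points whose images under $\phi$ form a basis, and assign one to each class. The resulting tensors are independent, and independence is a Zariski-open condition. ∎

**Lemma A.2.** If a family is not regular in dimension $n\ge2$, then for generic $A$ there is an $A'$ with $\Phi(A')=\Phi(A)$ that is not a permutation and scaling of $A$.

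*Proof.* Generic columns are nonzero and pairwise non-parallel. Hence any permutation and scaling of $A$ that is close to $A$ has the form $a_i'=\alpha_ia_i$. By the constant rank theorem, the fibre of $\Phi$ through a generic $A$ is locally a manifold of positive dimension.

Suppose the tensors $\lambda_i\otimes a_i^2$ are generically independent. A scaling in the fibre then has $\alpha_i^2=1$ for all $i$, so any other sufficiently close point of the fibre will do.

Otherwise, Lemma A.1 with $\phi(a)=a^2$ gives a subfamily with $|J|>N\operatorname{rk}J$. Vary only the columns in $J$. The fibre of this restricted map has local dimension at least $n|J|-N\operatorname{rk}J>|J|$. The scalings of these columns have dimension $|J|$, so they cannot fill it. ∎

Now fix a finite set $\mathcal P\subset\mathbb R^T\setminus\{0\}$ of allowed profiles that contains the family. Unless stated otherwise, $\mathcal P=\{1,s\}^T$. For $\lambda\in\mathcal P$, define the linear space
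$$K_\lambda(A)=\{a\in V:\ \lambda\otimes ab\in\operatorname{im}D_A\text{ for all }b\in V\}.$$
Call $A$ a *certificate* if:

- $D_A$ is injective;
- $\dim K_\lambda(A)\le1$ for every $\lambda$ in the family;
- $K_\lambda(A)=0$ for every other $\lambda\in\mathcal P$.

Since $a_i\in K_{\lambda_i}(A)$, a certificate satisfies $K_{\lambda_i}(A)=\mathbb Ra_i$.

**Lemma A.3.** Suppose a family has a certificate in dimension $n$.

(i) Every subfamily has one.

(ii) For almost every $A$, any identity $\Phi(A)=\sum_{j=1}^d\lambda_j'\otimes(a_j')^2$ with $\lambda_j'\in\mathcal P$ forces $\lambda_i'=\lambda_i$ and $a_i'=\pm a_i$ after relabelling.

Zero columns $a_j'$ are allowed in (ii), so competitors with fewer factors are covered. In particular, a design whose profiles have a certificate is identifying.

*Proof.* (i) Deleting column $i$ preserves injectivity and can only shrink each $K_\lambda$. It removes $a_i$ from $K_{\lambda_i}$, since by injectivity $\lambda_i\otimes a_i^2$ is not in the remaining image.

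(ii) Where $D_A$ is injective, $\dim K_\lambda(A)$ is the nullity of the linear system
$$\lambda\otimes a\zeta_l=D_A(B_l),\qquad l=1,\dots,n,$$
in the unknowns $(a,B_1,\dots,B_n)$. Its coefficients are polynomial in $A$. Certificates therefore form a nonempty Zariski-open set.

Fix one of the finitely many families $(\lambda_j')$, with maps $\Phi'$ and $D'$. The pairs $(A,A')$ that satisfy $\Phi(A)=\Phi'(A')$ but violate the conclusion form a semialgebraic set. Suppose its projection to $A$ has positive measure. Then it contains the graph of a $C^1$ map $A'=\psi(A)$ over an open set, and this open set contains a certificate $A$. Differentiating there gives
$$D'_{A'}\circ\mathrm d\psi=D_A.$$

The right side has rank $nd$, and $\mathrm d\psi$ is an $nd\times nd$ matrix. Thus $D'_{A'}$ is injective and has the same image as $D_A$. It follows that $0\ne a_j'\in K_{\lambda_j'}(A)$ for every $j$, so each $\lambda_j'$ belongs to the original family.

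The $\lambda_j'$ are distinct by injectivity. After relabelling, $\lambda_i'=\lambda_i$ and $a_i'=\alpha_ia_i$. Finally, $\sum_i(\alpha_i^2-1)\lambda_i\otimes a_i^2=0$ and injectivity of $D_A$ give $\alpha_i=\pm1$, a contradiction. ∎

The next two lemmas share one observation. Write a bar for restriction to $\zeta_n=0$. Suppose that $D_{\bar A_E}$ is injective for a subfamily $E$, and that every column outside $E$ equals $\zeta_n$. If $D_A(B)=\zeta_nY$ with $Y\in\mathbb R^T\otimes V$, then setting $\zeta_n=0$ shows that $b_i=\xi_i\zeta_n$ for some scalars $\xi_i$, $i\in E$. Dividing by $\zeta_n$ gives
$$Y=\sum_{i\in E}\xi_i\,\lambda_i\otimes a_i+\sum_{j\notin E}\lambda_j\otimes b_j.\tag{3}$$

**Lemma A.4.** Suppose that no member of a family is proportional to a different element of $\mathcal P$. If the family is regular in dimension $n-1\ge1$, then it has a certificate in dimension $n$.

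*Proof.* By (2) in dimension $n-1$, every subfamily satisfies $|J|\le\frac n2\operatorname{rk}J$.

For $\lambda\in\mathcal P$, let $\pi_\lambda$ be the quotient map by $\mathbb R\lambda$. A nonempty subfamily $J$ that does not contain $\lambda$ satisfies
$$\operatorname{rk}\pi_\lambda J\ge\max\{1,\operatorname{rk}J-1\}\ge\tfrac12\operatorname{rk}J.$$
By regularity and Lemma A.1 with $\phi(a)=a$, a generic $A$ therefore has three properties:

1. $D_{\bar A}$ is injective.
2. The tensors $\lambda_i\otimes a_i$ are independent.
3. For each $\lambda\in\mathcal P$, the tensors $\pi_\lambda\lambda_i\otimes a_i$ with $\lambda_i\ne\lambda$ are independent.

Apply (3) with $E$ the whole family. Taking $Y=0$ shows that $D_A$ is injective. If $a\in K_\lambda(A)$, we may take $Y=\lambda\otimes a$, which gives
$$\lambda\otimes a=\sum_i\xi_i\lambda_i\otimes a_i.$$
Applying $\pi_\lambda$ shows that $\xi_i=0$ whenever $\lambda_i\ne\lambda$. Hence $a\in\mathbb Ra_i$ if $\lambda=\lambda_i$, and $a=0$ if $\lambda$ is not in the family. ∎

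Two different elements of $\{1,s\}^T$ are proportional only if both are constant. The first hypothesis of Lemma A.4 thus holds for nonconstant profiles.

Call $G\subset\mathcal P$ *clean* if it is linearly independent and $\mathcal P\cap\operatorname{span}G=G$.

**Lemma A.5.** Let a nonempty family $E$ have a certificate in dimension $n-1$. Let $G$ be clean and disjoint from $E$, and put $U=\operatorname{span}G$. Suppose that
$$|E\cap W|<n\dim(W/U)\quad\text{for every subspace }W\supsetneq U.\tag{4}$$
Then $E\cup G$ has a certificate in dimension $n$.

*Proof.* Let $\pi$ be the quotient map by $U$. No member of $E$ lies in $U$. For any $\lambda\in\mathcal P\setminus U$, the strict inequality (4) shows that the family $\pi E$ with $\pi\lambda$ appended satisfies the hypothesis of Lemma A.1 with $k=n$.

We can therefore choose generic $(a_i)_{i\in E}$ and $a_*\in V$ so that $\bar A_E$ is a certificate and the tensors
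$$\pi\lambda_i\otimes a_i\ \ (i\in E),\qquad \pi\lambda\otimes a_*\tag{5}$$
are independent for each $\lambda\in\mathcal P\setminus U$. Give every member of $G$ the column $\zeta_n$.

If $D_A(B)=0$, apply $\pi$ to (3) with $Y=0$. All $\xi_i$ vanish, and independence of $G$ then forces the remaining $b_j$ to vanish. So $D_A$ is injective.

Restriction to $\zeta_n=0$ maps $K_\lambda(A)$ into $K_\lambda(\bar A_E)$, with kernel contained in $\mathbb R\zeta_n$. If $\zeta_n\in K_\lambda(A)$, then (3) holds with $Y=\lambda\otimes a_*$. After applying $\pi$, this contradicts the independence of (5) unless $\lambda\in U$, that is, unless $\lambda\in G$. Hence
$$\dim K_\lambda(A)\le\dim K_\lambda(\bar A_E)+\mathbf 1[\lambda\in G]=\mathbf 1[\lambda\in E\cup G].\qquad∎$$

## Appendix B. Proof of Theorem 3.2

Index the tasks by $0,\dots,2m$. Apply the invertible linear change of coordinates that keeps coordinate $0$ of a profile and replaces coordinate $t\ge1$ by
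$$\frac{\lambda(0)-\lambda(t)}{1-s}.$$
Profiles that are causal in task $0$ become $(1,p,q)$, where $p,q\in\{0,1\}^m$ mark the tasks in which the factor is spurious. The other profiles become $(s,-p,-q)$ with $p,q\in\{0,1\}^m$. We call these the first and second type. Our design uses only the first.

We construct disjoint clean sets $G_1,G_2,\dots$, with $|G_1|=2m$ and $|G_r|=m$ for $r\ge2$, such that $G_1\cup\dots\cup G_r$ has a certificate in dimension $r$.

**Step 1: the first set.** Identify $\{0,1\}^m$ with $\mathbb F_{2^m}$ as a vector space over $\mathbb F_2$. Define
$$H=\{(1,0,e_j):j\le m\},\qquad F_\alpha=\{(1,e_j,\alpha e_j):j\le m\}\quad(\alpha\in\mathbb F_{2^m}),$$
where the field product $\alpha e_j$ is read as a real vector of zeros and ones.

The union of any two of these sets is linearly independent. Indeed, deleting the first coordinate leaves a $2m\times2m$ integer matrix that is invertible modulo 2.

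Put $G_1=H\cup F_0$. Its span is the hyperplane on which the first coordinate equals the sum of the others. This hyperplane contains no further profile of either type, so $G_1$ is clean. Taking every column equal to $\zeta_1$ gives a certificate in dimension 1.

**Step 2: the field sets.** Let $G_2,\dots,G_{2^m}$ be the sets $F_\alpha$ with $\alpha\ne0$, in any order.

In a linear combination of $F_\alpha$, the middle block is the coefficient vector and the first coordinate is its sum. A profile of the first type in the span must therefore be a member of $F_\alpha$, and the second type is impossible. So $F_\alpha$ is clean.

We check (4) for $G=G_r=F_\alpha$ in dimension $r$. The earlier family $E$ consists of $r$ sets, including $H$ and $F_0$, each independent modulo $U$. If $\dim(W/U)=k\ge1$, then $W$ contains at most $k$ members of each.

If $W$ contains $k$ members of $H$, then $W\subset U+\operatorname{span}H$. This space contains no member $(1,e_j,0)$ of $F_0$. The middle block would force its $U$-component to be $(1,e_j,\alpha e_j)$, and the remainder $(0,0,-\alpha e_j)$ is not in $\operatorname{span}H$, because $\alpha e_j$ has positive coordinate sum. Hence $|E\cap W|<rk$, and Lemma A.5 applies.

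We now have $(2^m+1)m$ profiles. For $m\le2$ this is at least $2^{2m-1}$, and we pass to Step 5.

**Step 3: the star sets.** Let $m\ge3$ and $\ell=\lceil\log_2m\rceil$. Choose distinct labels $\eta_1,\dots,\eta_m\in\mathbb F_2^\ell$, all nonzero if $m<2^\ell$. Let $Z$ consist of the vectors $g\in\{0,1\}^m$ with $\sum_jg_j\eta_j=0$ and Hamming weight different from one. Note that $0\in Z$.

If $m<2^\ell$, then $m|Z|\ge m2^{m-\ell}$. If $m=2^\ell$, then $m|Z|\ge2^m-m$. In both cases,
$$m|Z|>2^{m-1}.\tag{6}$$

For nonzero $g\in Z$ and nonzero $q\in\{0,1\}^m$, define
$$S_{g,q}=\{(1,g\oplus e_j,q):j\le m\}.$$
The vectors $g\oplus e_j$, for $g\in Z$ and $j\le m$, are nonzero. They are also distinct, because the label sum determines $j$. The sets $S_{g,q}$ are therefore disjoint from each other, from $H$, and from every $F_\alpha$.

Each $S_{g,q}$ is independent. Its span $U$ is the kernel of the surjective map $\pi:\mathbb R^{2m+1}\to\mathbb R\times\mathbb R^m$ given by
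$$\pi(\tau,p',q')=\Big(\sum_{j:g_j=0}p_j'+\sum_{j:g_j=1}(\tau-p_j')-\tau,\ \ q'-\tau q\Big).$$
A profile of the first type maps to $(\operatorname{dist}(p',g)-1,\ q'-q)$, where $\operatorname{dist}$ is Hamming distance. A profile of the second type has a nonpositive last block, which cannot equal $sq$. So $S_{g,q}$ is clean.

Append these sets to the sequence, using all nonzero $q$ for one centre $g$ before moving to the next centre.

**Step 4: condition (4) for the star sets.** Put $v=2^m-1$. Suppose that $G_r=S_{g,q}$ is preceded by $R-1$ completed nonzero centres and by $\rho$ sets with centre $g$, where $R\ge1$. Then
$$r=Rv+\rho+2,\qquad |E|=rm.$$
Let $k=\dim(W/U)\ge1$. If $k=m+1$, then (4) is immediate. If $k=m$, it holds because $E$ contains $G_1\cup G_2$, which spans $\mathbb R^{2m+1}$.

Now let $k<m$ and $u=2^k-1$. Let $Q$ be the set of last blocks of the members of $E\cap W$. There are two cases.

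- If $\pi W$ contains the axis $\mathbb R\times\{0\}$, then $Q$ lies in an affine subspace of dimension $k-1$.
- Otherwise, $Q\cup\{q\}$ lies in an affine subspace of dimension $k$. Moreover $q\notin Q$, because a member of $E$ with last block $q$ maps to a nonzero point of that axis.

In both cases the cube bound gives $|Q|\le u$. We count $E\cap W$ in three parts.

- Each last block occurs $m$ times in $\bigcup_\alpha F_\alpha$, and at most $m$ times per completed centre. These contribute at most $Rmu$.
- The earlier sets with centre $g$ contribute at most $m\min\{\rho,u\}\le k\rho+(m-k)u$.
- The last blocks in $H$ are affinely independent, so $H$ contributes at most $k+1\le2k$.

Adding these and using $R\ge1$ gives
$$|E\cap W|\le R(2m-k)u+k(\rho+2).$$
This is less than $rk$ provided that $(2m-k)u<kv$. For $k=1$, this reads $2m<2^m$, which holds for $m\ge3$. For $2\le k<m$,
$$\frac{2m-k}{k}\le1+(m-k)\le2^{m-k}<\frac vu.$$
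Lemma A.5 therefore applies at every step. By (6), the total number of profiles is
$$m(|Z|v+2)\ge(2^{m-1}+1)(2^m-1)\ge2^{2m-1}.$$

**Step 5: conclusion.** If the sequence has at least $n$ sets, its first $n$ sets give $(n+1)m\ge d$ profiles with a certificate in dimension $n$.

Otherwise, take the whole sequence, which has at least $2^{2m-1}\ge d$ profiles. All of them have $(p,q)\ne0$, so they are nonconstant in the original coordinates. Repeated use of Lemma A.4 gives a certificate in dimension $n$.

In either case, keep any $d$ profiles and apply Lemma A.3. ∎

## Appendix C. Proofs of Theorem 3.3 and Corollary 3.4

Consider the family $\tilde\lambda_i=(1,c_{1,i},\dots,c_{T,i})\in\mathbb R^{T+1}$. If $d>2^T$, two members coincide. If $d>(n+1)(T+1)/2$, inequality (2) fails. In either case the family is not regular in dimension $n$.

For generic $A$, Lemma A.2 gives a matrix $A'$ that is not a permutation and scaling of $A$ and satisfies
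$$A'A'^\top=AA^\top,\qquad A'\operatorname{diag}(c_t)A'^\top=A\operatorname{diag}(c_t)A^\top\quad\text{for all }t.$$
Fix a task, and let $A_c$ and $A_s$ be the causal and spurious column blocks. Then $A_c'A_c'^\top=A_cA_c^\top$, and subtraction gives the same identity for the spurious blocks. Hence $A_c'=A_cO_c$ and $A_s'=A_sO_s$ for some orthogonal matrices $O_c$ and $O_s$.

Set $z_c'=O_c^\top z_c$ and $z_s'=O_s^\top z_s$, so that $A'z'=Az$. The pair $(z',y)$ follows the same model with $\gamma_t'=O_s^\top\gamma_t$ and, in the full causal model, $w_t'=O_c^\top w_t$. The law of $(h,y)$ is thus unchanged in every task. This proves Theorem 3.3.

The upper bound in Corollary 3.4 is Theorem 3.2. The lower bound is trivial for $m=1$. For $m\ge2$, minimality gives $d>(n+1)(m-1)$ or $d>2^{2m-3}$. In either case, Theorem 3.3 applies to every $T\le2m-3$. ∎

## Appendix D. Proof of Proposition 3.5

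For generic $A$, the space $S=\operatorname{span}\{a_i^2\}$ has codimension $\max\{0,N-d\}\le n-2$. Since $d-1\ge\binom n2$, the squares $a_2^2,\dots,a_d^2$ span the quadratic forms modulo $a_1V$. The map $a\mapsto a^2\bmod S$ is therefore a submersion at $a_1$, and its zero set has local dimension at least two.

Move $a_1$ slightly within this set and off its own line. The new squares still span $S$. Each covariance can be written in terms of them with coefficients close to the original ones, and hence still positive. ∎

## Appendix E. Proof of Theorem 3.6

The profiles are nonconstant, and a certificate implies regularity. Repeated use of Lemma A.4 gives a certificate in each dimension $n>n_0$, so the design is identifying there by Lemma A.3. For $2\le n<n_0$, Lemma A.2 shows that it is not identifying. ∎

## Appendix F. Proof of Theorem 3.7

We first show that a family is regular in dimension $n-1$ if it splits into $n$ groups such that the union of any two is linearly independent.

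Work with forms on the hyperplane $\sum_l\zeta_l=0$ of $\mathbb R^n$, and give group $l$ the column $\zeta_l$. Evaluate $D_A(B)=0$ at $e_l-e_{l'}$. Only groups $l$ and $l'$ contribute, so independence gives $b_i(e_l-e_{l'})=0$ for every $i$ in group $l$. As $l'$ varies, these points span the hyperplane. Hence $B=0$.

**(a)** Put $m=\lceil d/n\rceil$, and split the profiles into $n$ groups of size at most $m$. By the cube bound, the union of two given groups is dependent with probability at most
$$\sum_{j<2m}2^{j-T}<2^{2m-T}.$$
Some profile is constant with probability at most $d\,2^{1-T}\le\frac n2\,2^{2m-T}$. These events have total probability at most $n^22^{2m-T}$. Outside them, Lemmas A.4 and A.3 apply.

**(b)** In the full causal model, Gaussian conditioning gives
$$\operatorname{Cov}(h\mid y,t)-\sigma_o^2I=\sum_i\lambda_{it}a_ia_i^\top-u_tu_t^\top,\qquad u_t=\frac{A_cw_t}{\sqrt{\|w_t\|^2+\sigma_p^2}}.$$
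This is the map $\Phi$ with $T$ additional columns $u_t$, whose profiles are $-e_t$. Every competitor has the same form. We therefore take
$$\mathcal P=\{1,s\}^T\cup\{-e_1,\dots,-e_T\}.$$

Put $m=\lceil d/(n-2)\rceil$ and $\epsilon=2^{m-\lfloor T/2\rfloor}$. We may assume $\epsilon<1$, so $T\ge2$. Split the vectors $-e_t$ into two groups of size at most $\lceil T/2\rceil$, and the random profiles into $n-2$ groups of size at most $m$.

The two deterministic groups have independent union. By the cube bound, any other pair of groups is dependent with probability at most $\epsilon$. A constant profile occurs with probability at most $n\epsilon/2$. By Hoeffding's inequality and $d\ge4n$, some task has fewer than $n$ causal factors with probability at most $Te^{-d/8}$.

Outside these events, Lemmas A.4 and A.3 give uniqueness for almost every $(A,u_1,\dots,u_T)$. The matching preserves profiles, so it matches factor columns to factor columns.

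It remains to pass from $u_t$ to $w_t$. For generic $A$, each causal block $A_c$ is surjective, and $w\mapsto w/\sqrt{\|w\|^2+\sigma_p^2}$ is a diffeomorphism onto the open unit ball. By Fubini's theorem, the exceptional null set pulls back to a null set of parameters $(A,w_1,\dots,w_T)$. ∎
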